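# MMS: Extracting I.I.D. Samples from Non-i.i.d. Data with Local Moment-Matched Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees in learning and testing are proved for i.i.d. samples, whereas federated data come in small batches from clients with different unknown distributions. We determine how many i.i.d. samples from the average distribution can be simulated from such data. Suppose that each of $K$ clients holds a fixed number $m$ of samples, and that no local distribution exceeds $B$ times the average. First, we prove that the optimal yield is $\Theta(\min\{K,(K^2/B)^{m/(m+1)}\})$. Then, in the linear regime and away from finitely many critical scales of $B$, we obtain the exact number of samples per client. It is the largest Poisson mean whose first $r$ moments can be reproduced on $\{0,\dots,m\}$, where $r$ is determined by $B$. In particular, for $m\ge2$ and $1\ll B\ll\sqrt K$, heterogeneity costs exactly one sample per client. These limits hold for all procedures. They are attained by moment-matched subsampling (MMS), a local rule that never inspects the data.

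## I. Introduction

### A. Background

Federated systems collect a few records from each of many clients [1]. The object of interest is usually the average of the clients' distributions. The pooled records, however, are not an i.i.d. sample from this average, because each client contributes a fixed number of them.

The difference can be large. Garg, Pabbaraju, Shiragur and Valiant [2] showed that, with one sample per source, testing uniformity of the average requires a number of sources linear in the domain size. With i.i.d. data, the square root of the domain size suffices. They recovered sublinear guarantees with two or three samples per source, by designing a tester for each task.

### B. Motivation

A procedure that converts heterogeneous data into i.i.d. data would transfer all i.i.d. guarantees at once. Two such conversions are noted in [2].

The first draws a Poisson number of samples from each client. This is exact, but it needs unbounded local datasets. If each client has $m$ samples, keeping all the Poisson counts below this limit leaves only about $K^{m/(m+1)}$ samples.

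The second applies when every local distribution is within total variation distance $O(1/K)$ of the average. In that case, one sample per client is already nearly i.i.d. Whether larger deviations can be tolerated is left open in [2, Sec. 1.2].

We study the general form of this question: *at a given level of heterogeneity, how many i.i.d. samples can be extracted from the clients' data?*

### C. Related Work

Testers for non-identical sources are developed in [2] and by De Palma *et al.* [3]. These results concern particular properties of the average.

The case $m=1$ has a long history in probability. If the clients are point masses on $C$ symbols, it amounts to comparing sampling with and without replacement [4], [5]. Stam's bound [4] then permits order $K/\sqrt C$ draws. Roos [6] gives multivariate Poisson approximations for summands that contribute at most one point. Han and Niles-Weed [7] compare a randomly permuted heterogeneous sample with an i.i.d. one. Their work is the closest to ours in technique: both the overlap matrix in Appendix A and the use of complex Gaussian moments to bound a $\chi^2$-divergence appear there. These works do not determine what several samples per client allow.

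Sample amplification [8] asks a similar simulation question for i.i.d. inputs. Our converse proofs use the principle, familiar from that setting, that unseen symbols cannot be invented. They also use the standard method of moment-matching priors, as in [9].

### D. Contributions & Paper Organization

- We introduce MMS and bound its error on every population in terms of client leverage scores. The bound does not depend on the alphabet.
- We determine the optimal yield, up to constants depending on $m$ and the error level, for every number of clients, heterogeneity level and number of categories. With no restriction on the categories, the yield is linear in $K$ if and only if $B=O(K^{1-1/m})$.
- We determine the exact yield per client between the critical scales $B=K^{1-1/r}$. It is a step function given by a finite moment problem.

Section II describes the model and MMS. Section III states the theorems, and Section IV gives the algorithms. Section V works through an example, and Section VI concludes. All proofs are in the appendices.

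## II. Preliminaries and MMS Framework

Table I lists the main notation. We write $f\ll g$ when $f/g\to0$ as $K\to\infty$.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $K$, $m$ | Number of clients; samples per client |
| $p_k$, $p$ | Distribution of client $k$; average distribution |
| $B$, $C$ | Bound on $p_k/p$; number of categories |
| $a_k$ | Leverage score of client $k$ |
| $\nu$, $Y_\nu$ | Law of the local sample count; pooled histogram |
| $(N)_j$ | $N(N-1)\cdots(N-j+1)$ |
| $d_{\rm TV}$ | Total variation distance between laws |

### A. Extraction from Non-i.i.d. Data

Let $\mathcal X$ be a countably infinite alphabet. A *population* is a tuple $(p_1,\dots,p_K)$ of unknown distributions on $\mathcal X$, with average $p=\frac1K\sum_kp_k$. Client $k$ holds $m$ samples from $p_k$, and all $mK$ samples are independent.

An *extractor* is any randomized map from these samples, together with their client identities, to $\mathcal X^n$. It may inspect the data, repeat samples or create new ones. Its *error* is the total variation distance between the law of its output and $p^{\otimes n}$. If the error is at most $\delta$, any algorithm for $n$ i.i.d. samples can be run on the output, and its failure probability increases by at most $\delta$.

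### B. Moment Matching

A law on the nonnegative integers *matches $r$ moments of* $\mathrm{Poi}(\lambda)$ if $\mathbb E(N)_j=\lambda^j$ for $j=1,\dots,r$. *Thinning* by $\theta$ replaces $N$ with a $\mathrm{Bin}(N,\theta)$ variable. It multiplies $\mathbb E(N)_j$ by $\theta^j$, so it preserves moment matching with $\lambda$ replaced by $\theta\lambda$.

It is classical that the number of fixed points of a uniform permutation of $m$ items matches $m$ moments of $\mathrm{Poi}(1)$ [10]. Indeed, each of the $(m)_j$ ordered $j$-tuples is fixed with probability $1/(m)_j$. For $0<\lambda<1$, let $\omega_{m,\lambda}$ be this law thinned by $\lambda$. Its support is $\{0,\dots,m\}$, and
$$\mathbb E_{N\sim\omega_{m,\lambda}}(1+v)^N=\sum_{j=0}^m\frac{(\lambda v)^j}{j!}.\tag{1}$$

### C. MMS Framework

Fix a count law $\nu$ on $\{0,\dots,m\}$. Each client independently draws $N_k\sim\nu$ and contributes its first $N_k$ samples to a pool, whose histogram we denote by $Y_\nu$. The server draws $n$ points from the pool without replacement. If the pool is too small, the output is arbitrary.

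In the analysis we also allow unbounded count laws, by giving each client infinitely many samples. The entries of $Y_{\mathrm{Poi}(\lambda)}$ are independent $\mathrm{Poi}(\lambda Kp(x))$ variables. Given its total, this is the histogram of an i.i.d. sample from $p$. Hence the error of MMS is at most
$$d_{\rm TV}\big(Y_\nu,Y_{\mathrm{Poi}(\lambda)}\big)+\Pr\{\mathrm{Poi}(\lambda K)<n\}.\tag{2}$$

## III. Theoretical Results

We first bound the error of MMS. We then show that no extractor does better, in order and in the leading constant.

### A. Error Analysis with Local Subsampling

Two assumptions describe the heterogeneity. Each can be made vacuous.

**Assumption 1 (Bounded importance ratios).** For some $B\in[1,K]$, we have $p_k(x)\le Bp(x)$ for all $k$ and $x$.

**Assumption 2 (Category skew).** Every $p_k$ is a mixture of the same $C$ unknown distributions $q_1,\dots,q_C$.

Every population satisfies both with $B=C=K$. The category of a sample need not be observed.

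Define the *leverage score* of client $k$ by
$$a_k=\sum_x\frac{p_k(x)^2}{\sum_lp_l(x)}=\frac{1+\chi^2(p_k\|p)}{K},$$
where the sum runs over the support of $p$.

**Theorem 1 (Error bound).** *Let $m\ge1$, $1\le n\le K/32$ and $\lambda=2n/K$. On every population, MMS with count law $\omega_{m,\lambda}$ has error at most*
$$\sqrt{\frac{3(2\lambda)^{m+1}}{(m+1)!}\sum_{k=1}^Ka_k^m}\;+\;e^{-n/4}.$$

The proof is in Appendix A.

**Remark 1 (Interpretation of the bound).** Each client's count differs from a Poisson count at order $\lambda^{m+1}$. This discrepancy is detectable only to the extent that the client's samples can be told apart from the rest of the pool. Each matched moment therefore contributes one factor of $a_k$.

**Remark 2 (Tolerable deviations).** For $m=1$, a linear number of samples can be extracted whenever the average of $\chi^2(p_k\|p)$ is bounded. This covers populations in which every client is at constant total variation distance from $p$, and so answers the question of [2]. For example, on such populations the i.i.d. identity tester of [11] on $d$ symbols needs only $O(\sqrt d/\varepsilon^2)$ clients. For general $m$, divergences as large as $K^{1-1/m}$ are tolerated.

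### B. Optimal Extraction Strategies

Fix $m\ge1$ and $\delta\in(0,1/2)$. Let $n^*(K,B,C)$ be the largest $n$ for which a single extractor has error at most $\delta$ on all populations satisfying Assumptions 1 and 2.

**Theorem 2 (Optimal yield).** *There are constants $c_1,c_2>0$, depending only on $m$ and $\delta$, such that for all $K\ge1$, $B\in[1,K]$ and $C\ge1$,*
$$c_1K\Phi^{-\frac1{m+1}}\le n^*(K,B,C)\le c_2K\Phi^{-\frac1{m+1}},\qquad \Phi=1+\min\{B,C\}\Big(\frac BK\Big)^{m-1}.$$

The proof is in Appendix B.

**Remark 3 (Comparison with Poisson truncation).** Under Assumption 1 alone,
$$n^*=\Theta\big(\min\{K,\,(K^2/B)^{m/(m+1)}\}\big).$$
Under Assumption 2 alone,
$$n^*=\Theta\big(K/\min\{C,K\}^{1/(m+1)}\big).$$
Thus the truncation yield $K^{m/(m+1)}$ is optimal only when both $B$ and $C$ are at least of order $K$. For $m=2$ and $B=\sqrt K$, the yield rises from $K^{2/3}$ to order $K$.

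To describe the leading constant, define for $2\le r\le m$
$$\Lambda(m,r)=\max\big\{\lambda:\ \text{some law on }\{0,\dots,m\}\text{ matches }r\text{ moments of }\mathrm{Poi}(\lambda)\big\}.$$
The maximum exists by compactness.

**Theorem 3 (Extraction capacity).** *Fix $2\le r\le m$. Let $K\to\infty$ with $C\ge B$ and*
$$K^{1-\frac1{r-1}}\ll B\ll K^{1-\frac1r}.$$
*Then*
$$\frac{n^*(K,B,C)}K\longrightarrow\Lambda(m,r).$$
*MMS attains every smaller rate with error tending to zero. Moreover,*
$$1\le\Lambda(m,r)\le m-r+1,\qquad\Lambda(m,2)=m-1,\qquad\Lambda(m,m)=1,$$
*and $\Lambda(m,r)\ge m-O(\sqrt m)$ for fixed $r$ as $m\to\infty$.*

The proof is in Appendix C.

**Remark 4 (One sample per client).** Identical clients yield $m$ i.i.d. samples each. When $1\ll B\ll\sqrt K$, the capacity is $m-1$, whatever the value of $\delta$. The extremal count law discards an entire client with probability $1/m$ and otherwise keeps all of its samples.

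## IV. Algorithm Designs

### A. MMS Algorithms

Theorem 1 uses the explicit law $\omega_{m,\lambda}$. Algorithm 1 constructs the laws that approach capacity.

**Algorithm 1: Construction of the count law.**

*Input:* $m$, $r$, and a rate $0<\lambda<\Lambda(m,r)$.

1. Find $\lambda'>\lambda$ and weights $w_0,\dots,w_m\ge0$ such that $\sum_iw_i(i)_j=(\lambda')^j$ for $j=0,\dots,r$.
2. Return $w$ thinned by $\lambda/\lambda'$.

For fixed $\lambda'$, Step 1 is a linear feasibility problem in $m+1$ variables. By thinning, the feasible values of $\lambda'$ form an interval, so bisection applies.

**Algorithm 2: MMS.**

*Input:* a count law $\nu$ and an output size $n$.

1. Each client draws $N_k\sim\nu$ and contributes its first $N_k$ samples.
2. The server shuffles the pool uniformly and returns its first $n$ points, padding arbitrarily if necessary.

### B. Practical Issues

Each client draws one random integer. It needs no labels, no density estimates and no communication with other clients.

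Unequal datasets and weights are also covered. Suppose client $k$ holds $m_k\ge1$ samples and the target is $p=\sum_k\pi_kp_k$ with all $\pi_k>0$. If $\lambda_k=2n\pi_k\le1/16$, let client $k$ use $\omega_{m_k,\lambda_k}$. Appendix A shows that the error is at most
$$\sqrt{3\sum_k\frac{(2\lambda_k)^{m_k+1}}{(m_k+1)!}\,a_k^{m_k}}+e^{-n/4},\qquad a_k=\pi_k\big(1+\chi^2(p_k\|p)\big).\tag{3}$$

## V. Analytical Evaluation

Table II evaluates the theorems for $m=4$ and $C\ge B$. In the first three rows, MMS uses an arbitrarily slight thinning of the listed law.

**Table II. Optimal extraction with four samples per client.**

| Heterogeneity | Number of samples kept | Optimal yield |
|---|---|---|
| $1\ll B\ll K^{1/2}$ | 4 with probability $3/4$, otherwise 0 | $(3+o(1))K$ |
| $K^{1/2}\ll B\ll K^{2/3}$ | 4 with probability $1/3$, otherwise 1 | $(2+o(1))K$ |
| $K^{2/3}\ll B\ll K^{3/4}$ | Number of fixed points of a random permutation | $(1+o(1))K$ |
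| $K^{3/4}\le B\le K$ | The preceding law, thinned | $\Theta((K^2/B)^{4/5})$ |

The leading factorial moments of the first three laws are $(3,9)$, $(2,4,8)$ and $(1,1,1,1)$. Each law therefore attains the bound $\Lambda(4,r)\le5-r$. By comparison, Poisson truncation guarantees only order $K^{4/5}$ samples in every row.

## VI. Conclusion

We determined the number of i.i.d. samples that heterogeneous local datasets can simulate. For fixed $m$, the result gives the order in all regimes, and the exact constant in the linear regime between the critical scales. Local, data-independent subsampling is optimal throughout.

The leading constants at the critical scales and in the sublinear regime remain open. The converse of Theorem 3 uses distributions with large supports, so the constant may be higher on a small known alphabet. Finally, our limits concern conversions that serve all tasks at once, and a particular task may need fewer clients.

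## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant, "Testing with non-identically distributed samples," arXiv:2311.11194.

[3] G. De Palma, M. Fanizza, C. Mowry, and R. O'Donnell, "Non-iid hypothesis testing: from classical to quantum," arXiv:2510.06147.

[4] A. J. Stam, "Distance between sampling with and without replacement," *Statistica Neerlandica*, vol. 32, 1978.

[5] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, vol. 8, 1980.

[6] B. Roos, "Refined total variation bounds in the multivariate and compound Poisson approximation," *ALEA*, vol. 14, 2017.

[7] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[8] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," *ICML*, 2020.

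[9] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] P. Diaconis and M. Shahshahani, "On the eigenvalues of random matrices," *J. Appl. Probab.*, vol. 31A, 1994.

[11] G. Valiant and P. Valiant, "An automatic inequality prover and instance optimal identity testing," *SIAM J. Comput.*, vol. 46, 2017.

[12] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[13] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[14] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

## Appendix A. Proof of the Error Bound

### A. Proof Preparations

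A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. For a vector $\mu$, let $\mathrm{Poi}(\mu)$ denote the product of the laws $\mathrm{Poi}(\mu_x)$. Square roots and quotients of vectors are taken coordinatewise.

We use the following Gaussian form of the Brascamp–Lieb inequality.

**Lemma 1 ([12, Theorem 1]).** *Let $(Z_1,\dots,Z_K)$ be jointly Gaussian centered real vectors with block covariance matrix $\Gamma=(\Gamma_{kl})$. Suppose $\Gamma\preceq\mathrm{diag}(\ell_1\Gamma_{11},\dots,\ell_K\Gamma_{KK})$, where each $\ell_k\ge1$. Then, for nonnegative measurable $f_k$,*
$$\mathbb E\prod_kf_k(Z_k)\le\prod_k\big(\mathbb Ef_k(Z_k)^{\ell_k}\big)^{1/\ell_k}.$$

The next identity is a computation in the Bargmann space [13].

**Lemma 2.** *Let $Y$ be a vector of $d$ nonnegative integer random variables whose generating function $g(w)=\mathbb E\prod_xw_x^{Y_x}$ is entire. Let $\mu\in(0,\infty)^d$, and let $\zeta$ have independent standard complex Gaussian entries. Then*
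$$1+\chi^2(Y\|\mathrm{Poi}(\mu))=\mathbb E\Big|g\big(1+\zeta/\sqrt\mu\big)\,e^{-\sum_x\sqrt{\mu_x}\zeta_x}\Big|^2.$$

*Proof.* Substituting $w=\zeta+\sqrt\mu$ in the Gaussian integral turns the right side into $e^{\sum_x\mu_x}\,\mathbb E|g(\zeta/\sqrt\mu)|^2$. Distinct monomials are orthogonal under integration over the phases, and $\mathbb E|\zeta_x|^{2y}=y!$. The expression therefore equals
$$e^{\sum_x\mu_x}\sum_y\Pr\{Y=y\}^2\prod_x\frac{y_x!}{\mu_x^{y_x}},$$
which is the left side. ∎

Call a count law $(\lambda,r,\gamma)$-*regular* if the function
$$\Psi(z)=e^{-\sqrt\lambda z}\,\mathbb E\big(1+z/\sqrt\lambda\big)^N$$
is entire and satisfies, for all $z\in\mathbb C$,
$$|\Psi(z)|\le e^{|z|^2/8},\qquad|\Psi(z)-1|\le\gamma|z|^{r+1}e^{|z|^2/8}.\tag{4}$$

**Lemma 3.** *Consider any finite set of clients, where client $k$ uses a $(\lambda_k,r_k,\gamma_k)$-regular count law. Let $Y$ be their pooled histogram. Put $\mu=\sum_k\lambda_kp_k$ and $a_k=\lambda_k\sum_xp_k(x)^2/\mu_x$. Then*
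$$d_{\rm TV}(Y,\mathrm{Poi}(\mu))^2\le\sum_k2^{r_k+2}(r_k+1)!\,\gamma_k^2a_k^{r_k}.$$

*Proof.* Merging all symbols outside a finite set does not increase any $a_k$, by Cauchy–Schwarz. Both histograms have finite totals almost surely, so the distance after merging converges to the original distance as the finite set grows. We may therefore assume that the alphabet is finite and that $\mu>0$.

Define $v_k(x)=p_k(x)\sqrt{\lambda_k/\mu_x}$ and $Z_k=\sum_xv_k(x)\zeta_x$. Then $\|v_k\|^2=a_k\in(0,1]$. Since $g(1+u)=\prod_k\mathbb E\big(1+\sum_xp_k(x)u_x\big)^{N_k}$, Lemma 2 gives
$$1+\chi^2(Y\|\mathrm{Poi}(\mu))=\mathbb E\prod_k|\Psi_k(Z_k)|^2.$$

For every real vector $h$, Jensen's inequality gives
$$\sum_k\langle v_k,h\rangle^2\le\sum_k\lambda_k\sum_x\frac{p_k(x)h_x^2}{\mu_x}=\|h\|^2.$$
Hence the overlap matrix $A=(\langle v_k,v_l\rangle)_{k,l}$ satisfies $A\preceq I$. Viewed as vectors in $\mathbb R^2$, the $Z_k$ have joint covariance $\frac12A\otimes I_2$, with diagonal blocks $\frac12a_kI_2$. Lemma 1 therefore applies with $\ell_k=\lceil1/a_k\rceil$ and yields
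$$\log(1+\chi^2)\le\sum_k\frac1{\ell_k}\log\mathbb E\big|\Psi_k(Z_k)^{\ell_k}\big|^2.\tag{5}$$

Fix $k$ and drop the index. Write $Z=\sqrt a\,\zeta_0$ with $\zeta_0$ standard, and note that $\ell a\le2$. By (4), $\Psi(Z)^\ell$ is square integrable. Since $\ell$ is an integer, $\Psi^\ell$ is entire, and the mean value property gives $\mathbb E\Psi(Z)^\ell=1$. Thus
$$\mathbb E|\Psi(Z)^\ell|^2=1+\mathbb E|\Psi(Z)^\ell-1|^2.$$
Also by (4),
$$|\Psi(z)^\ell-1|\le\ell\,|\Psi(z)-1|\max\{1,|\Psi(z)|\}^{\ell-1}\le\ell\gamma|z|^{r+1}e^{\ell|z|^2/8}.$$
Since $|\zeta_0|^2$ is a standard exponential variable,
$$\mathbb E|\Psi(Z)^\ell-1|^2\le\ell^2\gamma^2a^{r+1}\int_0^\infty t^{r+1}e^{-t/2}\,dt=\ell^2\gamma^2a^{r+1}2^{r+2}(r+1)!.$$
Using $\log(1+t)\le t$ and $\ell a\le2$, the corresponding term of (5) is at most $2^{r+3}(r+1)!\,\gamma^2a^r$. Finally, Pinsker's and Jensen's inequalities give $2d_{\rm TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$. ∎

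### B. Proof of Theorem 1

By (1), the law $\omega_{m,\lambda}$ has $\Psi(z)=F(\sqrt\lambda z)$, where $F(w)=e^{-w}\sum_{j\le m}w^j/j!$. Since $F'(w)=-e^{-w}w^m/m!$,
$$|F(w)-1|\le\frac{|w|^{m+1}e^{|w|}}{(m+1)!}\le\frac{e^{1/8}|w|^{m+1}e^{2|w|^2}}{(m+1)!}.\tag{6}$$
For $|w|\le1$, the first inequality gives $|F(w)|\le1+e|w|^2/2$. For $|w|\ge1$, the definition gives $|F(w)|\le e^{2|w|}$. In both cases,
$$|F(w)|\le e^{2|w|^2}.\tag{7}$$

Hence, for $\lambda\le1/16$, the law $\omega_{m,\lambda}$ is $(\lambda,m,\gamma)$-regular with $\gamma=e^{1/8}\lambda^{(m+1)/2}/(m+1)!$. Lemma 3 and $2e^{1/4}<3$ bound the first term of (2) as claimed. Chernoff's bound gives $\Pr\{\mathrm{Poi}(2n)<n\}\le(2/e)^n\le e^{-n/4}$.

The same argument with client-specific $m_k$ and $\lambda_k=2n\pi_k$ has $\mu=2np$, and proves (3). ∎

## Appendix B. Proof of the Optimal Yield

### A. Proof Preparations

We first show that random relabeling reduces any extractor to a selection rule that knows nothing about the population.

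Let $\tau\in\{0,\dots,G\}^K$ be a random vector of client *types*, and let $K_g$ be the number of clients of type $g$. For a large integer $M$, independently draw a uniform injection $\sigma:\{0,\dots,G\}\times[M]\to[M^2]\subset\mathcal X$. The symbols $\sigma(g,\cdot)$ are said to have type $g$. Let $p_k$ be uniform on the symbols of type $\tau_k$.

Define the *summary* $U$ of a sequence of $n$ symbols as follows. If a symbol is repeated or has no type, set $U=\bot$. Otherwise, $U=(Y_0,\dots,Y_G)$ counts the symbols of each type.

**Lemma 4.** *Fix $K,m,n,G$ and an extractor. The following descriptions of the law of $(\tau,U)$ hold up to a total variation error that vanishes as $M\to\infty$.*

1. *For a sample from $p^{\otimes n}$, the summary given $\tau$ is multinomial with $n$ trials and probabilities $K_g/K$.*
2. *For the extractor's output, there is a random element $N$, independent of $\tau$, that is either $\bot$ or a vector in $\{0,\dots,m\}^K$ with sum $n$. If $N=\bot$, then $U=\bot$. Otherwise, $Y_g=\sum_{k:\tau_k=g}N_k$.*

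*Proof.* An i.i.d. sample contains a repetition with probability at most $n^2/M$. This proves the first statement.

For the second, write the data as $\sigma(\tau_k,J_{k,i})$, with the $J_{k,i}$ independent and uniform on $[M]$. Condition on all the $J_{k,i}$ being distinct. This event is independent of $(\tau,\sigma)$ and has probability at least $1-(mK)^2/M$. For every value of $(\tau,J)$, the data are then a uniform sequence of $mK$ distinct elements of $[M^2]$. Hence the data and the output are jointly independent of $\tau$.

Given $\tau$, $J$, the data and the output, any particular unseen symbol has a type with probability at most $(G+1)M/(M^2-mK)$. So, with probability tending to one, no unseen output symbol has a type. If the output consists of $n$ distinct data points, let $N_k$ count those belonging to client $k$. Otherwise, let $N=\bot$. This $N$ has the stated properties. ∎

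Take $G=0$, so that all clients are identical and both assumptions hold. If $n>mK$, then $N=\bot$ always, and the average error tends to one as $M\to\infty$. Therefore
$$n^*(K,B,C)\le mK.\tag{8}$$

### B. Proof of Theorem 2

**Achievability.** Assumption 1 gives $a_k\le B/K$. We also have $\max_kp_k\le Bp$ and $\max_kp_k\le\sum_iq_i$ pointwise, so
$$\sum_ka_k\le\sum_x\max_kp_k(x)\le\min\{B,C\}.$$
Thus $\sum_ka_k^m\le\Phi$.

Let $n=\lfloor(\delta/32)K\Phi^{-1/(m+1)}\rfloor$. Since $2^{m+1}/(m+1)!\le2$, the square root in Theorem 1 is at most $\sqrt6\,\delta/16<\delta/2$. If $n\ge4\log(2/\delta)$, the total error is at most $\delta$.

Otherwise, $K\Phi^{-1/(m+1)}$ is bounded in terms of $\delta$, and it suffices to show $n^*\ge1$. This holds because the first sample of a uniformly random client has law $p$.

**Converse.** In this part, $c$ denotes a positive constant that depends only on $m$ and may change between occurrences. Consider an extractor with $n$ outputs and error at most $\delta$. If $\min\{B,C\}<6$, then $\Phi\le7$ and (8) suffices. Otherwise, set
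$$G=\lfloor\min\{B,C\}/6\rfloor,\qquad b=\lceil2K/B\rceil\le3K/B.$$
Then $Gb\le K/2$ and $\Phi-1\le cGb^{1-m}$.

Form $G$ groups of $b$ clients, and give each group two symbols of its own. Client $k$ in a group puts mass $\theta_k\in[1/3,2/3]$ on the group's first symbol and the remaining mass on its second. All other clients put their whole mass on one further symbol. There are $2G+1\le C$ symbols, and $p_k/p\le\max\{2K/b,2\}\le B$. So both assumptions hold.

Put $s=m+1$. Under prior 0, the $\theta_k$ are independent copies of $\frac13+\frac{J}{3s}$, where $J\sim\mathrm{Bin}(s,\frac12)$ is conditioned to be even. Under prior 1, $J$ is conditioned to be odd. The sum $\sum_j(-1)^j\binom sjj^i$ vanishes for $i<s$ and is nonzero for $i=s$. Hence the two laws of $\theta_k$ have mean $1/2$ and equal moments up to order $m$. Their moments of order $s$ differ by some $\Delta>0$ that depends only on $m$.

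The likelihood of a client's data is a polynomial of degree at most $m$ in $\theta_k$. So the data, and hence the output, have the same law under both priors. Writing $Q_i$ for the mixture of $p^{\otimes n}$ under prior $i$, we obtain
$$d_{\rm TV}(Q_0,Q_1)\le2\delta.\tag{9}$$

We now construct a test between the priors from $\mathrm{Poi}(n/2)$ i.i.d. samples. By Chebyshev's inequality, it can be run on $n$ samples except with probability at most $2/n$. Put $\lambda=n/(2K)$, which is at most $m$ by (8), and put $\mu=\lambda b/2$.

Let $Y_g$ count the first symbol of group $g$. Under either prior the $Y_g$ are i.i.d. Given the parameters, $Y_g$ is Poisson with mean $R_g=\lambda\sum_{k\in g}\theta_k$. Let $h(y)$ be $s!$ times the coefficient of $u^s$ in $(1+u)^ye^{-\mu u}$. Extracting coefficients from
$$\mathbb E\big[(1+u)^{Y_g}(1+v)^{Y_g}e^{-\mu(u+v)}\,\big|\,R_g\big]=e^{(R_g-\mu)(u+v)+R_guv}$$
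gives
$$\mathbb E[h(Y_g)\mid R_g]=(R_g-\mu)^s,\qquad\mathbb E[h(Y_g)^2\mid R_g]=\sum_{j=0}^s\binom sj^2j!\,R_g^j(R_g-\mu)^{2(s-j)}.$$

In the expansion of $(R_g-\mu)^s$, only the $b$ pure $s$-th powers have different expectations under the two priors. So the means of $h(Y_g)$ differ by $\lambda^sb\Delta$.

Next, $R_g\le\lambda b$. Hoeffding's inequality gives $\mathbb E(R_g-\mu)^{2i}\le c(\lambda^2b)^i$ for $i\le s$, which is at most $c(\lambda b)^i$ because $\lambda\le m$. Hence $\mathbb Eh(Y_g)^2\le c(\lambda b)^s$.

Compare $\frac1G\sum_gh(Y_g)$ with the midpoint of its two means. By Chebyshev's inequality, each error probability is at most $c/(Gb^{1-m}\lambda^{m+1})$. Together with (9), this gives
$$1-2\delta\le\frac4n+\frac{c}{Gb^{1-m}\lambda^{m+1}}.$$

If $n\le8/(1-2\delta)$, the claim holds because $\Phi\le2K$ implies $K\Phi^{-1/(m+1)}\ge1/\sqrt2$. Otherwise, $\lambda^{m+1}(\Phi-1)\le c/(1-2\delta)$. Since $\lambda\le m$, the product $\lambda^{m+1}\Phi$ is then bounded in terms of $m$ and $\delta$, which is the claim. ∎

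## Appendix C. Proof of the Capacity Theorem

### A. Proof Preparations

Count laws near capacity need not be regular. We handle them by moving toward the Poisson law in small steps, each of which exchanges one regular law for another.

**Lemma 5.** *Let $\nu$ have support exactly $\{0,\dots,m'\}$ and match $r\ge1$ moments of $\mathrm{Poi}(\lambda)$, where $\lambda>0$. There is a constant $c$, depending only on $\nu$ and $r$, such that under Assumption 1,*
$$d_{\rm TV}\big(Y_\nu,Y_{\mathrm{Poi}(\lambda)}\big)\le c\sqrt{K(B/K)^r}.$$

*Proof.* Since $\mathbb E(N)_r>0$, we have $m'\ge r$. Put $\lambda_0=1/32$, $\omega=\omega_{m',\lambda_0}$ and $\nu_t=(1-t)\nu+t\,\mathrm{Poi}(\lambda)$. Both $\nu$ and $\mathrm{Poi}(\lambda)$ are positive on $\{0,\dots,m'\}$. So there is $\varepsilon\in(0,1)$ with $\nu_t\ge\varepsilon\omega$ for all $t\in[0,1]$.

*Step 1: two regular laws.* For small $\eta>0$, the measure $\omega'=\omega+\eta(\mathrm{Poi}(\lambda)-\nu)$ is a probability law. At rate $\lambda_0$, we have $\Psi_{\omega'}=\Psi_\omega+\eta D$, where
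$$D(z)=e^{-\sqrt{\lambda_0}z}\Big(e^{\lambda z/\sqrt{\lambda_0}}-\mathbb E_\nu\big(1+z/\sqrt{\lambda_0}\big)^N\Big).$$
Both $D$ and $\Psi_\omega-1$ are entire of exponential type. By moment matching, both vanish to order at least $r+1$ at the origin. Each is therefore bounded in modulus by
$$c_0\min\{|z|^2,|z|^{r+1}\}\,e^{|z|^2/16}$$
for some constant $c_0$. By (7), $|\Psi_\omega(z)|\le e^{|z|^2/16}$. If $\eta\le\min\{1,1/(16c_0)\}$, then
$$|\Psi_{\omega'}(z)|\le\big(1+|z|^2/16\big)e^{|z|^2/16}\le e^{|z|^2/8}.$$
So $\omega$ and $\omega'$ are both $(\lambda_0,r,2c_0)$-regular. Decrease $\eta$ so that $L=1/(\varepsilon\eta)$ is an integer.

*Step 2: one exchange.* For $t\le1-1/L$, write $\nu_t=\varepsilon\omega+(1-\varepsilon)\rho_t$, where $\rho_t$ is a probability law. Then $\nu_{t+1/L}=\varepsilon\omega'+(1-\varepsilon)\rho_t$.

To generate either pool, place each client in a set $H$ independently with probability $\varepsilon$. Clients outside $H$ use $\rho_t$, and clients in $H$ use $\omega$ or $\omega'$, respectively. Define
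$$f_H=\sum_{l\in H}p_l,\qquad a_k(H)=\sum_x\frac{p_k(x)^2}{f_H(x)}\quad(k\in H).$$
Given $H$, the contribution from outside $H$ has the same law in both pools and is independent of the contribution from $H$. Lemma 3 compares each version of the latter with $\mathrm{Poi}(\lambda_0f_H)$. The triangle inequality and Jensen's inequality then give
$$d_{\rm TV}\big(Y_{\nu_t},Y_{\nu_{t+1/L}}\big)\le c\Big(\mathbb E\sum_{k\in H}a_k(H)^r\Big)^{1/2}.\tag{10}$$

*Step 3: leverage within $H$.* Put $\alpha=B/K$. For $x$ in the support of $p$, the quantity $f_H(x)/(Bp(x))$ is a sum of independent $[0,1]$-valued variables, with total mean $\varepsilon/\alpha$. By Chernoff's bound, the event $E_x=\{f_H(x)<\varepsilon Kp(x)/2\}$ has probability at most
$$e^{-\varepsilon/(8\alpha)}\le r!\,(8\alpha/\varepsilon)^r.$$
For $k\in H$, the ratio $p_k(x)/f_H(x)$ is always at most 1, and outside $E_x$ it is at most $2\alpha/\varepsilon$. By Jensen's inequality,
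$$\sum_{k\in H}a_k(H)^r\le\sum_x\sum_{k\in H}p_k(x)\Big(\frac{p_k(x)}{f_H(x)}\Big)^r\le\sum_xKp(x)\Big[(2\alpha/\varepsilon)^r+\mathbf 1_{E_x}\Big].$$
The expectation is at most $cK\alpha^r$. Summing (10) over the $L$ steps completes the proof. ∎

We also use the classical bound [14]
$$d_{\rm TV}\big(\mathrm{Bin}(j,\theta),\mathrm{Poi}(j\theta)\big)\le\theta\qquad\text{for all }j\ge0,\ \theta\in[0,1].\tag{11}$$

### B. Proof of Theorem 3

**Achievability.** Let $0<R<\lambda<\Lambda(m,r)$. Thin a law attaining $\Lambda(m,r)$ by $\lambda/\Lambda(m,r)$. The result matches $r$ moments of $\mathrm{Poi}(\lambda)$ and has support $\{0,\dots,m'\}$ for some $m'\le m$. By hypothesis, $K(B/K)^r\to0$. Lemma 5 and (2) then show that MMS with $n=\lfloor RK\rfloor$ has vanishing error.

**Converse.** Take an extractor with $n=n^*(K,B,C)$, and put $\lambda=n/K$. By (8), $\lambda\le m$. Set
$$\eta=\frac1{4(m+5)},\qquad G=\lfloor\eta B/2\rfloor,\qquad b=\frac{\eta K}{G}.$$
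Then $G\to\infty$, $b\ge2K/B\gg K^{1/r}$, and $b=(2+o(1))K/B$.

*Step 1: the population.* Use the construction of Lemma 4 with independent types. Each type $g\in\{1,\dots,G\}$ has probability $\eta/G$, and type 0 has probability $1-\eta$. For each $K$, choose $M$ so large that the errors in Lemma 4 are at most $1/K$.

By Chernoff's bound and a union bound, with probability $1-o(1)$ we have $K_0\ge K/2$ and $K_g\ge b/2$ for all $g\ge1$. On this event, $p_k/p\le K/K_{\tau_k}\le B$, and the number of categories is $G+1\le C$. So the laws of $(\tau,U)$ for the extractor and for an i.i.d. sample are within distance $\delta+o(1)$.

*Step 2: reduction to independent groups.* When $U\ne\bot$, define
$$V_g=\frac{Y_g-\lambda K_g}{\sqrt b},\qquad g=1,\dots,G.$$
For a count law $\rho$ with mean $\lambda$, let $Q_\rho$ be the law of $b^{-1/2}\sum_{i\le T}(X_i-\lambda)$, where $T\sim\mathrm{Poi}(b)$ and the $X_i\sim\rho$ are all independent.

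First consider the multinomial summary in Lemma 4(1). Given $\tau$, the number of samples of nonzero type is binomial with success probability $1-K_0/K$. This probability has expectation $\eta$, so by (11), replacing the number with a Poisson variable costs at most $\eta$ on average. The $Y_g$ then become conditionally independent $\mathrm{Poi}(\lambda K_g)$ variables. Replacing $K-K_0$ with a Poisson variable costs another $\eta$ and makes $K_1,\dots,K_G$ independent $\mathrm{Poi}(b)$ variables. Hence the law of $(V_g)$ is within $2\eta$ of $Q_{\mathrm{Poi}(\lambda)}^{\otimes G}$.

Now fix a value $N\ne\bot$ in Lemma 4(2). Let $\rho_N$ be the empirical law of its entries, which has mean $\lambda$. For each $j\in\{0,\dots,m\}$, the number of clients with $N_k=j$ and nonzero type is $\mathrm{Bin}(K\rho_N(j),\eta)$, independently over $j$. Replace these $m+1$ numbers with Poisson variables. The numbers of clients with $N_k=j$ and $\tau_k=g\ge1$ then become independent $\mathrm{Poi}(b\rho_N(j))$ variables. Hence the law of $(V_g)$ given $N$ is within $(m+1)\eta$ of $Q_{\rho_N}^{\otimes G}$.

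*Step 3: comparison of moments.* The first cumulant of $Q_\rho$ is zero. For $j\ge2$, its $j$-th cumulant is
$$b^{1-j/2}\,\mathbb E_{X\sim\rho}(X-\lambda)^j.\tag{12}$$
Thus, for $\rho=\rho_N$ and for $\rho=\mathrm{Poi}(\lambda)$, the moments $M_j(\rho)$ of $Q_\rho$ of order $j\le2r$ are bounded in terms of $m$. By Chebyshev's inequality, there is $L=L(m)$ such that the event
$$\mathcal A_\rho=\Big\{\Big|\frac1G\sum_gV_g^j-M_j(\rho)\Big|\le\frac L{\sqrt G}\ \text{ for }j=1,\dots,r\Big\}$$
has probability at least $1-\eta$ under $Q_\rho^{\otimes G}$.

For an i.i.d. sample, the event $\{U\ne\bot\}\cap\mathcal A_{\mathrm{Poi}(\lambda)}$ has probability at least $1-3\eta-o(1)$. For the extractor, it therefore has probability at least $1-\delta-3\eta-o(1)$. So there is a fixed $N\ne\bot$ given which $\mathcal A_{\mathrm{Poi}(\lambda)}$ has at least this probability. Given the same $N$, the event $\mathcal A_{\rho_N}$ has probability at least $1-(m+2)\eta$.

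Since $\delta+(m+5)\eta<3/4$, these two events intersect for large $K$. Consequently,
$$|M_j(\rho_N)-M_j(\mathrm{Poi}(\lambda))|\le2L/\sqrt G,\qquad j=1,\dots,r.$$
Cumulants are fixed polynomials in the moments, and the moments are bounded. So the cumulants up to order $r$ also differ by $O(G^{-1/2})$. By (12), for $2\le j\le r$,
$$\Big|\mathbb E_{\rho_N}(X-\lambda)^j-\mathbb E_{\mathrm{Poi}(\lambda)}(X-\lambda)^j\Big|=O\Big(\sqrt{b^{r-2}/G}\Big)=O\Big(\big[K(B/K)^{r-1}\big]^{-1/2}\Big).$$
The right side tends to zero by hypothesis.

Pass to a subsequence along which $\lambda$ converges to $\limsup n^*/K$ and $\rho_N$ converges. The limiting law is supported on $\{0,\dots,m\}$ and matches $r$ moments of the Poisson law with that mean. Hence $\limsup n^*/K\le\Lambda(m,r)$.

**Values of $\Lambda$.** The fixed-point law gives $\Lambda(m,r)\ge1$. On $\{0,\dots,m\}$ we have $(N)_r\le(m-r+1)(N)_{r-1}$. Taking expectations gives $\Lambda(m,r)\le m-r+1$, and hence $\Lambda(m,m)=1$. The law with mass $1/m$ at 0 and mass $1-1/m$ at $m$ has factorial moments $m-1$ and $(m-1)^2$. So $\Lambda(m,2)=m-1$.

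Finally, fix $r$. Gauss–Hermite quadrature provides nodes $t_0<\dots<t_r$ and positive weights that reproduce the standard normal moments of orders $0,\dots,r$. Put
$$\lambda=m-\big(1+\max_i|t_i|\big)\sqrt m,\qquad j_i=\lfloor\lambda+t_i\sqrt\lambda\rfloor.$$
For large $m$, the $j_i$ are distinct elements of $\{0,\dots,m\}$. Solve the Vandermonde system for weights on the points $(j_i-\lambda)/\sqrt\lambda$ that reproduce the moments of $(\mathrm{Poi}(\lambda)-\lambda)/\sqrt\lambda$ of orders $0,\dots,r$.

As $m\to\infty$, these points converge to the $t_i$, and these moments converge to the normal moments. The solution therefore converges to the quadrature weights and is eventually positive. It defines a law on $\{0,\dots,m\}$ that matches $r$ moments of $\mathrm{Poi}(\lambda)$, so $\Lambda(m,r)\ge m-O(\sqrt m)$. ∎
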